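# Two-sided Estimates for N-term Approximation with Coherent States by Singular Numbers of Hankel Forms, with Applications

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the error of best N-term approximation of an individual function by reproducing kernels with free nodes, up to constant factors in the error and in the number of terms. The kernels are those of the Fock space of $\mathbb C^d$, or of a Bergman space with sufficiently large weight on a bounded symmetric domain. The error is given by the singular numbers of a Hankel form, so that the Adamyan–Arov–Krein theorem holds up to constants in these spaces. As applications, we treat Gaussian Gabor atoms in every dimension and Cauchy wavelets of high enough order on the line.

## 1. INTRODUCTION

Many of the systems used to represent signals are highly redundant. Two classical examples are the time-frequency shifts of a Gaussian, and the translates and dilates of a Cauchy wavelet. Given such a dictionary $\mathcal D$ in a space $\mathcal F$, one wants to know the size of

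$$\sigma_N(f)_{\mathcal F}:=\inf\{\|f-S\|_{\mathcal F}: S\text{ is a linear combination of at most }N\text{ elements of }\mathcal D\}.$$

For wavelet bases the answer is read from the coefficients of $f$, arranged by decreasing size. Garrigós and Hernández [8] develop this theory in a general class of sequence spaces, and carry it to function spaces by a transference principle. The principle needs biorthogonality, which makes N-term sums correspond to sequences with N non-zero entries. They point out in [8, Section 6.2] that they know of no general result without it. In a redundant dictionary, nearly dependent elements with large coefficients can combine into functions which look like none of them.

In this paper we obtain such a result for dictionaries of *coherent states*, by transferring the problem to operators instead of sequences. The rank replaces the number of non-zero entries, and the singular numbers replace the decreasing rearrangement.

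To describe the main example, let $\phi(x)=2^{d/4}e^{-\pi|x|^2}$, and let $\mathcal D$ consist of all the functions $e^{2\pi i b\cdot x}\phi(x-a)$, $a,b\in\mathbb R^d$. Denote by $s_0(f)\ge s_1(f)\ge\cdots$ the singular numbers of the operator on $L^2(\mathbb R^d)$ with kernel

$$f\Big(\frac{x+y}{\sqrt2}\Big)\,\phi\Big(\frac{x-y}{\sqrt2}\Big).\tag{1.1}$$

We shall prove that, for $0<p\le\infty$ and every $f$ in the modulation space $M^p$,

$$\frac1C\,\sigma_{C'N}(f)_{M^p}\le\Big(\sum_{k\ge N}s_k(f)^p\Big)^{1/p}\le C\,\sigma_N(f)_{M^p},\qquad N=0,1,2,\dots\tag{1.2}$$

Here $C'$ depends only on $d$, and $C$ only on $d$ and $p$. Recall that $M^2=L^2$. Nothing is assumed about the separation of the atoms, the size of the coefficients or the rate of decay of $\sigma_N(f)$. The general statement is Theorem 5.3, which also covers all bounded symmetric domains when the weight exponent $\lambda$ is at least $d+4$ and $p\ge 2/(\lambda-1)$.

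The model for (1.2) is the theorem of Adamyan, Arov and Krein [1]. It identifies the singular numbers of a Hankel operator on the Hardy space of the disc with errors of rational approximation in BMO. Peller used it to describe the corresponding approximation spaces (see [15]), and weighted versions in one variable are due to Treil and Volberg [18]. Hankel forms on the Fock space were studied by Janson, Peetre and Rochberg [13], who described the forms of finite rank and those in the Schatten classes; the case $p<1$ is in [20]. The right inequality in (1.2) follows from these results by Peller's argument. The link between the rank of (1.1) and the number of atoms is also known in quantum optics [19]. Our main contribution is the left inequality, which produces an approximation by atoms from an arbitrary approximation of low rank. To our knowledge it is new even for $d=1$.

We recall that inverse estimates for redundant systems are known for certain oversampled framelets [4], and that they can be destroyed by arbitrarily small perturbations [9]. For Gabor frames, Gröchenig and Samarah [12] proved the Jackson estimate and left its converse open (see also [14]). We obtain the converse for the Gaussian window in Section 6. This needs only the easier half of (1.2), but we have not found it in the literature.

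Finally, we mention that our proofs rest on holomorphy. The nodes are the zeros of a perturbed system of automorphic forms, and the error is estimated with Skoda's division theorem [17]. We obtain nothing for arbitrary windows, or for errors in Triebel–Lizorkin norms which are not Besov norms.

## 2. COHERENT STATES AND HANKEL FORMS

We consider two kinds of domains $X\subset\mathbb C^d$:

1. $X=\mathbb C^d$, with $K(z,w)=e^{z\cdot\bar w}$, the Euclidean distance, and $\kappa=0$.
2. $X$ is biholomorphic to a bounded symmetric domain, with its Bergman kernel $K$, its Bergman distance, and $\kappa=1$.

Put $\varphi(z)=\log K(z,z)$ and $dv=e^{\kappa\varphi}dz$, where $dz$ is Lebesgue measure. Then $X$ is pseudoconvex and $\varphi$ is plurisubharmonic. The open balls $B(z,r)$ are relatively compact, and their measure depends only on $r$. The kernel has no zeros, and its real powers are well defined.

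For a holomorphic function $F$, with values in $\mathbb C$ or in a Hilbert space, we write

$$|F|_\alpha=|F|e^{-\alpha\varphi/2},\qquad k_w=K(\cdot,w)e^{-\varphi(w)/2},\qquad E(z,w)=|k_w|_1(z).$$

The function $E$ is symmetric, $0<E\le1$ and $E(z,z)=1$. Also, $|FG|_{\alpha+\beta}=|F|_\alpha|G|_\beta$ and $|k_w^\alpha|_\alpha=E(\cdot,w)^\alpha$. We shall use the following standard properties, valid for $\alpha\ge1$:

(a) The number $1/c_\alpha:=\int E(z,w)^{2\alpha}dv(w)$ is finite and independent of $z$. Whenever the integral converges absolutely,
$$F(z)=c_\alpha\int F(w)e^{-\alpha\varphi(w)/2}\,k_w^\alpha(z)\,dv(w).$$

(b) For $0<p<\infty$ one has $|F|_\alpha^p(z)\le C\int_{B(z,1)}|F|_\alpha^p\,dv$.

(c) There are $R>1$ and $0<\delta<1$ such that, if the derivatives of $F$ of order less than $n$ vanish at $a$, then
$$\sup_{B(a,1)}|F|_\alpha\le C\delta^n\sup_{B(a,R)}|F|_\alpha .$$

By homogeneity it suffices to check these at the origin of a convex circular realization of $X$ (see [6]). There they are the mean value property, the sub-mean value inequality and the Schwarz lemma.

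Let $\mathcal F^p_\alpha$ be the space of holomorphic $F$ with $\|F\|_{p,\alpha}:=\||F|_\alpha\|_{L^p(c_\alpha dv)}<\infty$. By (b), these spaces increase with $p$. With the pairing $\langle F,G\rangle_\alpha=c_\alpha\int F\bar Ge^{-\alpha\varphi}dv$, property (a) reads
$$\langle F,k_z^\alpha\rangle_\alpha=F(z)e^{-\alpha\varphi(z)/2}.$$
Suppose that $W\subset\mathcal F^2_\alpha$ is a closed subspace of codimension $n$, with orthogonal projection $P$. If $e_1,\dots,e_n$ is an orthonormal basis of $W^\perp$, then

$$\rho_W(z):=\|(I-P)k_z^\alpha\|^2=\sum_{i=1}^n|e_i|^2_\alpha(z)\le1,\qquad\int\rho_W\,dv=\frac n{c_\alpha}.\tag{2.1}$$

From now on we fix a real number $\lambda\ge d+4$, and omit it from $\mathcal F^p_\lambda$, $\|\cdot\|_{p,\lambda}$ and $\langle\cdot,\cdot\rangle_\lambda$. When $X=\mathbb C^d$ this is no restriction, since a dilation changes $\lambda$ at will. Constants depend only on $X$, $\lambda$ and the exponents involved.

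The *coherent states* are the functions $k_w^\lambda$, $w\in X$. We denote by $\Sigma_N$ the set of linear combinations of at most $N$ of them, and let
$$\sigma_N(f)_p=\inf_{S\in\Sigma_N}\|f-S\|_p.$$
We call $p$ *admissible* if $p=\infty$ or $\int E(z,w)^{(\lambda-1)p}dv(w)<\infty$. In that case $\Sigma_N\subset\mathcal F^p$. Every $p\ge2/(\lambda-1)$ is admissible, and so is every $p>0$ when $X=\mathbb C^d$.

For a bounded bilinear form $H$ on a product of Hilbert spaces, $s_N(H)$ denotes its distance to the forms of rank at most $N$. Equivalently, it is the infimum of the norms obtained by restricting one variable, either one, to a closed subspace of codimension at most $N$.

**Definition 2.1.** For $f\in\mathcal F^\infty$ and $1\le\alpha\le\lambda-1$, the *Hankel form* with symbol $f$ is
$$H_f^\alpha(g,h)=\langle gh,f\rangle,\qquad g\in\mathcal F^2_\alpha,\ h\in\mathcal F^2_{\lambda-\alpha}.$$
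We write $H_f=H_f^{\lambda/2}$, $s_N(f)=s_N(H_f)$ and $\mathbf s(f)=\{s_N(f)\}_{N\ge0}$.

The Cauchy–Schwarz inequality gives $\|H^\alpha_f\|\le C\|f\|_\infty$. The form with symbol $k_w^\lambda$ is $g(w)h(w)e^{-\lambda\varphi(w)/2}$, which has rank one. Therefore

$$s_{k+N}(f)\le s_k(f-S)\quad\text{for }S\in\Sigma_N,\qquad\text{and}\qquad s_N(f)\le C\sigma_N(f)_\infty.\tag{2.2}$$

Our first lemma allows us to move most of the weight to one of the two variables.

**Lemma 2.2.** *There is an integer $C_1$ such that $s_{C_1N}(H_f^1)\le Cs_N(f)$ for all $f\in\mathcal F^\infty$ and $N\ge0$.*

*Proof.* Let $\varepsilon>s_N(f)$. Choose $W\subset\mathcal F^2_{\lambda/2}$ of codimension at most $N$, with projection $P$, such that $H_f$ has norm at most $\varepsilon$ on $W\times\mathcal F^2_{\lambda/2}$. Put $\beta=\lambda/2-1\ge1$. The rule $Jk_w^{\lambda-1}=k_w^{\lambda/2}\otimes k_w^\beta$ preserves inner products. It thus defines an isometry
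$$J:\mathcal F^2_{\lambda-1}\to\mathcal F^2_{\lambda/2}\otimes\mathcal F^2_\beta,\qquad J^*(g\otimes e)=ge.$$
By (2.1), the positive operator $T=J^*((I-P)\otimes I)J$ satisfies
$$\operatorname{tr}T=c_{\lambda-1}\int\langle Tk_z^{\lambda-1},k_z^{\lambda-1}\rangle_{\lambda-1}\,dv(z)=c_{\lambda-1}\int\rho_W\,dv\le CN.$$
Hence its spectral subspace $V$ for $[0,1/2]$ has codimension at most $C_1N$.

Each $G\in V$ can be written as $G=(I-T)G'=J^*(P\otimes I)JG'$, with $\|G'\|\le2\|G\|$. Expanding in an orthonormal basis $\{e_i\}$ of $\mathcal F^2_\beta$, we obtain
$$G=\sum_ig_ie_i,\qquad g_i\in W,\qquad\sum_i\|g_i\|^2\le4\|G\|^2.$$
Since $\sum_i|e_i|_\beta^2=1$, every $h\in\mathcal F_1^2$ satisfies $\sum_i\|e_ih\|^2_{2,\lambda/2}=C\|h\|^2$. Consequently
$$|\langle Gh,f\rangle|\le\sum_i|H_f(g_i,e_ih)|\le C\varepsilon\|G\|\|h\|.\qquad\square$$

## 3. NODES ASSOCIATED WITH A SUBSPACE OF FINITE CODIMENSION

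In this section we associate $O(n)$ points with an arbitrary subspace $W$ of codimension $n$. A function which vanishes at these points will be small wherever all the unit vectors of $W$ are small. We begin with a periodic model.

**Lemma 3.1.** *There are an integer $\ell\ge3$, numbers $r,c>0$ and a holomorphic map $\theta:X\to\mathbb C^d$, with zero set $Z$, such that:*

(i) *$|\theta|_\ell$ is bounded, and the Jacobian of $\theta$ does not vanish on $Z$;*

(ii) *the balls $B(\zeta,r)$, $\zeta\in Z$, are disjoint, and $|\theta|_\ell\ge c$ outside their union.*

*Proof.* There is a discrete group of holomorphic isometries which acts freely on $X$ with compact quotient $Y$. For $\mathbb C^d$ we take the lattice $\sqrt\pi(\mathbb Z+i\mathbb Z)^d$, and for symmetric domains this is Borel's theorem [3].

The weight $e^{-\varphi}$ defines a metric of positive curvature on a line bundle $L$ over $Y$. This is a theta bundle in the first case and the canonical bundle in the second. By Kodaira's embedding theorem, $L^\ell$ is very ample for some $\ell\ge3$. By Bertini's theorem, $d$ generic sections of $L^\ell$ have finitely many common zeros, all of them transversal (see [10]). Let $\theta$ be their lift to $X$. Then $|\theta|_\ell$ is a continuous function on the compact manifold $Y$, and both assertions follow. $\square$

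**Lemma 3.2.** *Let $\Omega\subset\mathbb C^d$ be bounded and open. Let $F$ and $\Phi$ be holomorphic near $\overline\Omega$, with values in $\mathbb C$ and $\mathbb C^d$ respectively. Assume that $\Phi\ne0$ on $\partial\Omega$. Assume also that at each zero of $\Phi$ in $\Omega$ the Jacobian of $\Phi$ is non-zero and $F$ vanishes. If $|F|\le|\Phi|$ on $\partial\Omega$, then $|F|\le|\Phi|$ in $\Omega$.*

*Proof.* Fix a unit vector $e\in\mathbb C^d$, and let $V=\{z\in\Omega:\Phi(z)\in\mathbb Ce\}$. These sets cover $\Omega$ as $e$ varies. Since $V$ is defined by $d-1$ equations, all its irreducible components have positive dimension.

On $V$ we have $\Phi=ue$, with $u$ holomorphic. Near a zero of $\Phi$, the set $V$ is a smooth curve with local coordinate $u$. Thus $F/u$ is holomorphic on $V$, and the upper limit of $|F/u|$ at $\partial\Omega$ is at most 1.

If $\sup_V|F/u|>1$, the supremum is attained. By the maximum principle, $|F/u|$ equals this value on an irreducible component of $V$. Such a component cannot approach $\partial\Omega$. It is then a compact analytic subset of $\mathbb C^d$ of positive dimension, which is impossible. $\square$

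Now let $W\subset\mathcal F_1^2$ be a closed subspace of codimension $n$, with projection $P$, and let $0<t\le1$. We define

$$A=P+t(I-P),\qquad\omega(z)=\|Ak_z\|,\qquad\text{so that}\quad\max\{t^2,1-\rho_W\}\le\omega^2\le1.\tag{3.1}$$

The parameter $t$ serves to avoid multiple nodes, and no constant will depend on it. For $G\in\mathcal F^\infty$ we put
$$G^*(z)=\sup_{w\in X}|G|_\lambda(w)E(z,w)^2.$$

**Proposition 3.3.** *There is a set $\Lambda\subset X$ of at most $Cn$ points such that every $G\in\mathcal F^\infty$ which vanishes on $\Lambda$ satisfies*

$$|G|_\lambda(z)\le C\,\omega(z)^{d+2}\,G^*(z),\qquad z\in X.\tag{3.2}$$

*Proof.* We insert $A$ in the reproducing formula for the map $\theta$ of Lemma 3.1:
$$\tilde\theta(z)=c_\ell\int\theta(w)e^{-\ell\varphi(w)/2}\,(Ak_w)(z)\,k_w^{\ell-1}(z)\,dv(w).$$
Since $A$ is self-adjoint,
$$|Ak_w|_1(z)=|\langle k_w,Ak_z\rangle_1|\le\omega(z),\qquad|(I-A)k_w|_1(z)\le\rho_W(z)^{1/2}.$$
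Moreover, $E(z,\cdot)^{\ell-1}$ is integrable. Hence $\tilde\theta$ is holomorphic and, by (a),

$$|\tilde\theta|_\ell\le C\omega,\qquad|\tilde\theta-\theta|_\ell\le C\rho_W^{1/2}.\tag{3.3}$$

Fix an integer $m\ge d+2$ with $m\ell\ge\lambda+2$, and put
$$\Theta=(\theta_1^m,\dots,\theta_d^m),\qquad\tilde\Theta=(\tilde\theta_1^m,\dots,\tilde\theta_d^m).$$
Outside the balls $B(\zeta,r)$ we have $|\Theta|_{m\ell}\ge4c'$, for some $c'>0$. By (3.3), there is a constant $0<\eta\le1/2$ such that $|\tilde\Theta-\Theta|_{m\ell}\le c'$ wherever $\rho_W<\eta$.

Next we enclose the set $\{\rho_W\ge\eta\}$. Choose in it a maximal family of points with mutual distances at least 2. By (b) and (2.1), the integral of $\rho_W$ over the unit ball around each of them is at least $\eta/C$. There are therefore at most $Cn$ such points. Let $U$ be the union of the balls of radius 2 around them. Let $\Omega$ be the union of $U$ with those balls $B(\zeta,r)$, $\zeta\in Z$, which meet $U$.

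The open set $\Omega$ is relatively compact in $X$, contains $\{\rho_W\ge\eta\}$, and contains at most $Cn$ points of $Z$. Each ball $B(\zeta,r)$ is either contained in $\Omega$ or disjoint from it, so none of them meets $\partial\Omega$.

By Sard's theorem, $\tilde\Theta$ has a regular value $a\in\mathbb C^d$ so small that $|a|e^{-m\ell\varphi/2}\le\min\{c',t^m\}$ on $\overline\Omega$. The map $\Phi=\tilde\Theta-a$ then satisfies

$$|\Phi-\Theta|\le\tfrac12|\Theta|\ \text{ and }\ |\Phi|_{m\ell}\ge2c'\ \text{ on }\partial\Omega,\qquad|\Phi|_{m\ell}\le C\omega^m\ \text{ in }\Omega.\tag{3.4}$$

Let $\Lambda$ be the set of zeros of $\Phi$ in $\Omega$. By (3.4), the maps $\Phi$ and $\Theta$ have the same Brouwer degree on $\Omega$. Each zero of $\Phi$ contributes 1 to this degree, and each zero of $\Theta$ contributes $m^d$. Thus
$$\operatorname{Card}\Lambda=m^d\operatorname{Card}(Z\cap\Omega)\le Cn.$$

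It remains to prove (3.2). If $z\notin\Omega$, then $\omega(z)^2\ge1/2$ and the estimate is trivial. If $z\in\Omega$, consider $F=Gk_z^{m\ell-\lambda}$. This function vanishes on $\Lambda$, and $|F|_{m\ell}\le G^*(z)$ everywhere. Hence $|F|\le(2c')^{-1}G^*(z)|\Phi|$ on $\partial\Omega$, and also in $\Omega$ by Lemma 3.2. Evaluating at $z$ and using (3.4), we obtain
$$|G|_\lambda(z)=|F|_{m\ell}(z)\le C\omega(z)^mG^*(z).\qquad\square$$

## 4. JACKSON INEQUALITIES IN TERMS OF SINGULAR NUMBERS

In this section we study inequalities of the form

$$\sigma_{C_0N}(f)_\infty\le C\,s_N(f),\qquad f\in\mathcal F^\infty,\quad N=0,1,2,\dots\tag{4.1}$$

We first observe that in general one cannot take $C_0=1$. The example is familiar from the theory of symmetric tensors [2].

**Proposition 4.1.** *If (4.1) holds for $X=\mathbb C^d$, then $C_0\ge\frac{(d+2)(d+3)}{12(d+1)}$. In particular, $C_0>1$ when $d\ge8$.*

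*Proof.* Let $f$ be a polynomial of degree at most 3. By Leibniz's rule, the rank of $H_f$ is the dimension of the space spanned by $f$ and its derivatives, which is at most $2d+2$. So (4.1) makes $f$ a locally uniform limit of elements of $\Sigma_n$, with $n=C_0(2d+2)$. The Taylor polynomials of degree 3 of these elements lie in an algebraic variety of dimension at most $n(d+1)$. Hence $n(d+1)\ge\binom{d+3}3$. $\square$

We can now state the central result of the paper.

**Theorem 4.2.** *Let $X$ be as in Section 2 and $\lambda\ge d+4$. Then (4.1) holds with an integer $C_0$ and a constant $C$ which depend only on $X$ and $\lambda$. In particular, the distance from $H_f$ to the Hankel forms of rank at most $C_0N$ is at most $Cs_N(H_f)$.*

We shall deduce it from a factorization result, for which we use the following case of [17, Théorème 1].

**Skoda's theorem.** *Let $X\subset\mathbb C^d$ be pseudoconvex and $\chi$ plurisubharmonic. Let $g=(g_i):X\to\ell_2$ be holomorphic and without zeros. Every holomorphic $G$ for which the right side below is finite can be written as $G=\sum_ig_ih_i$, with $h=(h_i)$ holomorphic and*

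$$\int_X|h|^2|g|^{-2(d+1)}e^{-\chi}dz\le(d+1)\int_X|G|^2|g|^{-2(d+2)}e^{-\chi}dz.\tag{4.2}$$

Since $g$ has no zeros, this version for sequences also follows from the one for finite families, by exhausting $X$ and taking a normal limit.

**Proposition 4.3.** *Let $A$ and $\Lambda$ be as in Proposition 3.3. Every $G\in\mathcal F^1$ which vanishes on $\Lambda$ can be written as*

$$G=\int(Au_w)\,k_w^{\lambda-1}\,dv(w),\qquad u_w\in\mathcal F_1^2,\qquad\int\|u_w\|\,dv(w)\le C\|G\|_1.\tag{4.3}$$

*Proof.* We may assume $G\ne0$. By (b),
$$G^*(z)=\|Gk_z^2\|_{\infty,\lambda+2}\le C\int|G|_\lambda(w)E(z,w)^2dv(w),$$
and therefore

$$\int G^*dv\le C\|G\|_1.\tag{4.4}$$

The function $G^*e^{\varphi}=\sup_w|G|_\lambda(w)|k_w^2|$ is the supremum of the moduli of a locally bounded family of holomorphic functions. It is positive and continuous, and its logarithm is plurisubharmonic. Since $\lambda\ge d+3+\kappa$, the function
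$$\chi=(\lambda-\kappa-d-2)\varphi+\log G^*$$
is plurisubharmonic as well.

Let $\{e_i\}$ be an orthonormal basis of $\mathcal F_1^2$ and $g_i=Ae_i$, so that $|g|^2=\omega^2e^\varphi$. By (3.2), the integral on the right of (4.2) equals
$$\int|G|_\lambda^2\,\omega^{-2(d+2)}\,\frac{dv}{G^*}\le C\int G^*dv.$$
Skoda's theorem and the inequality $\omega\le1$ give $G=\sum_i g_ih_i$, with
$$\int|h|_{\lambda-1}^2\,\frac{dv}{G^*}\le C\int G^*dv.$$
The Cauchy–Schwarz inequality and (4.4) now yield $\int|h|_{\lambda-1}dv\le C\|G\|_1$. Finally, put
$$u_w=c_{\lambda-1}e^{-(\lambda-1)\varphi(w)/2}\sum_ih_i(w)e_i.$$
Then $\|u_w\|=c_{\lambda-1}|h|_{\lambda-1}(w)$, and (4.3) follows by applying (a) to each $h_i$. $\square$

*Proof of Theorem 4.2.* Let $\varepsilon>s_N(f)$. By Lemma 2.2, there is $W\subset\mathcal F_1^2$ of codimension at most $C_1N$ such that $H_f^1$ has norm at most $C\varepsilon$ on $W\times\mathcal F^2_{\lambda-1}$. Choose $t$ in (3.1) with $t\|f\|_\infty\le\varepsilon$. Then
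$$|\langle(Au)h,f\rangle|\le C\varepsilon\|u\|\|h\|,\qquad u\in\mathcal F^2_1,\ h\in\mathcal F^2_{\lambda-1}.$$
Let $\Lambda$ be the set given by Proposition 3.3, which has at most $C_0N$ points. By (4.3) and Fubini's theorem,
$$|\langle G,f\rangle|\le C\varepsilon\|G\|_1\qquad\text{for all }G\in\mathcal F^1\text{ vanishing on }\Lambda.$$
The Hahn–Banach theorem gives $b\in L^\infty(X)$, with $|b|\le C\varepsilon$, such that $\langle G,f\rangle=\int Ge^{-\lambda\varphi/2}\,\bar b\,dv$ for these $G$. Define
$$f_1=\int b(w)\,k_w^\lambda\,dv(w).$$
Then $\|f_1\|_\infty\le C\varepsilon$, and $\langle G,f-f_1\rangle=0$ whenever $G\in\mathcal F^1$ vanishes on $\Lambda$. Thus the functional $\langle\cdot,f-f_1\rangle$ on $\mathcal F^1$ is a linear combination of the evaluations at the points of $\Lambda$. Testing it on the functions $k_z^\lambda$, we find that $f-f_1$ is a linear combination of the $k_w^\lambda$, $w\in\Lambda$. Hence $\sigma_{C_0N}(f)_\infty\le C\varepsilon$. $\square$

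## 5. BERNSTEIN TYPE INEQUALITIES

We turn to inverse estimates, and to errors measured in $\mathcal F^p$. For the Fock space, the next two results can be obtained from [13, 20]. We give direct proofs which are valid for all our domains.

**Theorem 5.1.** *If $\tau$ is admissible and $\tau<p\le\infty$, then*
$$\|S\|_\tau\le CN^{1/\tau-1/p}\|S\|_p,\qquad S\in\Sigma_N,\quad N=1,2,\dots$$

*Proof.* Let $W$ consist of the functions in $\mathcal F^2_1$ which vanish at the nodes of $S$, and let $P$ be its projection. Then $\langle(Pk_z)k_z^{\lambda-1},S\rangle=0$ for every $z$. Since $|(I-P)k_z|_1\le\rho_W(z)^{1/2}$ everywhere, we have

$$|S|_\lambda(z)=|\langle((I-P)k_z)k_z^{\lambda-1},S\rangle|\le C\rho_W(z)^{1/2}\,\mathcal MS(z),\tag{5.1}$$

where $\mathcal MS(z)=\int|S|_\lambda(w)E(z,w)^{\lambda-1}dv(w)$.

We claim that $\|\mathcal MS\|_{L^p(v)}\le C\|S\|_p$. For $p\ge1$ this is Schur's test. For $p<1$, apply the inclusion $\mathcal F^p_{2\lambda-1}\hookrightarrow\mathcal F^1_{2\lambda-1}$ to $Sk_z^{\lambda-1}$. This gives
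$$\mathcal MS(z)^p\le C\int|S|_\lambda^p(w)E(z,w)^{(\lambda-1)p}dv(w),$$
and we integrate in $z$, using that $p$ is admissible.

Suppose now that $1/q:=1/\tau-1/p\le1/2$. By (2.1), $\|\rho_W^{1/2}\|_{L^q(v)}\le CN^{1/q}$, and the result follows from (5.1) and Hölder's inequality. The general case is obtained in finitely many such steps. $\square$

**Proposition 5.2.** *If $p$ is admissible, then $C^{-1}\|f\|_p\le\|\mathbf s(f)\|_{\ell_p}\le C\|f\|_p$ for all $f\in\mathcal F^\infty$.*

*Proof.* We have

$$|f|_\lambda(z)=|H_f(k_z^{\lambda/2},k_z^{\lambda/2})|.\tag{5.2}$$

Together with (2.2), this settles the case $p=\infty$. Let $p<\infty$.

For the right inequality, let $a$ run over a maximal 1-separated subset of $X$, and put $m_a=\sup_{B(a,1)}|f|_\lambda$. By (b), $\sum_a m_a^p\le C\|f\|_p^p$. Given $y>0$, let $n_a\ge0$ be the least integer with $\delta^{n_a}m_a\le y$. Suppose that the derivatives of $g$ of order less than $n_a$ vanish at $a$, for every $a$. Then (c) and (b) give
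$$|H_f(g,h)|\le Cy\sum_a\sup_{B(a,R)}|g|_{\lambda/2}\,\sup_{B(a,1)}|h|_{\lambda/2}\le Cy\|g\|\|h\|.$$
We have imposed at most $\sum_a n_a^d$ linear conditions on $g$. Hence
$$\operatorname{Card}\{k:s_k(f)>Cy\}\le C\sum_{a:\,m_a>y}\big(1+\log(m_a/y)\big)^d.$$
Integrating against $y^{p-1}dy$, we obtain $\sum_k s_k(f)^p\le C\sum_a m_a^p$.

For the left inequality, assume that $\mathbf s(f)\in\ell_p$. If $p\ge1$, the Schmidt expansion of $H_f$ and (5.2) give
$$|f|_\lambda\le\sum_ks_k(f)\,|u_k|_{\lambda/2}\,|u'_k|_{\lambda/2},$$
where $\{u_k\}$ and $\{u_k'\}$ are orthonormal. The weights $|u_k|_{\lambda/2}|u'_k|_{\lambda/2}$ have sum at most 1, and each has integral at most $1/c_{\lambda/2}$. Jensen's inequality gives the result.

If $p<1$, use Theorem 4.2 to choose $S_j\in\Sigma_{C_02^j}$, $j\ge0$, with
$$\|f-S_j\|_\infty\le C\big(s_{2^j}(f)+4^{-j/p}s_0(f)\big),$$
and put $S_{-1}=0$. By Theorem 5.1,
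$$\|f\|_p^p\le\sum_{j\ge0}\|S_j-S_{j-1}\|_p^p\le C\sum_{j\ge0}2^j\|S_j-S_{j-1}\|_\infty^p\le C\sum_{k\ge0}s_k(f)^p.\qquad\square$$

Combining these estimates with Theorem 4.2, we reach the result announced in the introduction.

**Theorem 5.3.** *Let $X$ be as in Section 2, let $\lambda\ge d+4$, and let $p$ be admissible. Then, for all $f\in\mathcal F^p$ and $N=0,1,2,\dots$,*

$$\frac1C\,\sigma_{2C_0N}(f)_p\le\Big(\sum_{k\ge N}s_k(f)^p\Big)^{1/p}\le C\,\sigma_N(f)_p,\tag{5.3}$$

*where the middle term means $s_N(f)$ if $p=\infty$.*

*Proof.* The right inequality follows from (2.2) and Proposition 5.2, applied to $f-S$ with $S\in\Sigma_N$. The left one is already known if $p=\infty$ or $N=0$.

In the remaining case, let $\varepsilon>s_{2N}(f)$, and choose $S\in\Sigma_{2C_0N}$ with $\|f-S\|_\infty\le C\varepsilon$. For every $k\ge0$ we have
$$s_k(f-S)\le C\varepsilon,\qquad s_{k+2C_0N}(f-S)\le s_k(f).$$
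Proposition 5.2 then gives
$$\|f-S\|_p^p\le CN\varepsilon^p+C\sum_{k\ge N}s_k(f)^p.$$
Let $\varepsilon$ decrease to $s_{2N}(f)$, and use $Ns_{2N}(f)^p\le\sum_{k\ge N}s_k(f)^p$. $\square$

**Remark 5.4.** The approximant $S$ in this proof does not depend on $p$. In this respect it behaves like the greedy approximant of a sequence, which serves for all the $\ell_p$ norms at once. We make no claim about the cost of computing it.

## 6. APPLICATIONS

**6.1. Approximation spaces.** For $\Lambda\subset X$, let $\sigma_N(f;\Lambda)_p$ be the error when the nodes are required to lie in $\Lambda$. Given $\gamma>0$ and $0<q\le\infty$, the space $A^\gamma_q(\mathcal F^p;\Lambda)$ is defined by the quasi-norm
$$\|f\|_p+\Big[\sum_{N\ge1}\big(N^\gamma\sigma_N(f;\Lambda)_p\big)^q\frac1N\Big]^{1/q}.$$
We use the identity $A_q^\gamma(\ell_p)=\ell_{\tau,q}$, $1/\tau=\gamma+1/p$, for N-term approximation of sequences (see [8, Theorem 6.1 and Remark 6.3]).

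**Corollary 6.1.** *Let $p$ be admissible, $\gamma>0$, $0<q\le\infty$ and $1/\tau=\gamma+1/p$. Then*
$$A_q^\gamma(\mathcal F^p;X)=\{f\in\mathcal F^\infty:\mathbf s(f)\in\ell_{\tau,q}\}.$$
*Moreover, let $\beta>0$ and $f\in\mathcal F^p$. Then $\sigma_N(f)_p=O(e^{-cN^\beta})$ for some $c>0$ if and only if $s_N(f)=O(e^{-c'N^\beta})$ for some $c'>0$.*

*Proof.* The middle term of (5.3) is the N-term error of $\mathbf s(f)$ in $\ell_p$. Neither kind of decay is affected when $N$ is replaced by $2C_0N$. Both assertions thus follow from Theorem 5.3 and Proposition 5.2. $\square$

We call a separated set $\Lambda_0\subset X$ *$\tau$-atomic* if every $f\in\mathcal F^\tau$ has an expansion $f=\sum_{w\in\Lambda_0}b_wk_w^\lambda$ with $\|\{b_w\}\|_{\ell_\tau}\le C\|f\|_\tau$.

**Corollary 6.2.** *Let $\tau$ be admissible, $\tau<p\le\infty$ and $\gamma=1/\tau-1/p$. If $\Lambda\subset X$ contains a $\tau$-atomic set, then $A_\tau^\gamma(\mathcal F^p;\Lambda)=\mathcal F^\tau$, with equivalent quasi-norms.*

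*Proof.* By Corollary 6.1 and Proposition 5.2,
$$A_\tau^\gamma(\mathcal F^p;\Lambda)\hookrightarrow A_\tau^\gamma(\mathcal F^p;X)=\mathcal F^\tau.$$
For the converse, note that $\{b_w\}\mapsto\sum_{w\in\Lambda_0} b_wk_w^\lambda$ is bounded from $\ell_p$ to $\mathcal F^p$. For $p\le1$ this is the $p$-triangle inequality. For $p>1$ it follows from Hölder's inequality, since $\sum_{w\in\Lambda_0}E(z,w)^\lambda\le C$ by (b). It remains to use $\ell_\tau=A_\tau^\gamma(\ell_p)$. $\square$

**6.2. Gabor atoms.** For $w=a-ib\in\mathbb C^d$, let
$$\phi_w(x)=e^{-\pi ia\cdot b}e^{2\pi ib\cdot x}\phi(x-a).$$
The modulation space $M^p$ consists of the tempered distributions $f$ for which $w\mapsto\langle f,\phi_w\rangle$ belongs to $L^p(\mathbb C^d)$. The Bargmann transform maps $M^p$ onto $\mathcal F^p_\pi$, and $\phi_w$ to $k_w^\pi$ (see [11, 13]).

When $f=\phi_w$, the kernel (1.1) equals $\phi_{w/\sqrt2}(x)\phi_{w/\sqrt2}(y)$. Also, $\phi_{w/\sqrt2}\mapsto k_w^{\pi/2}$ extends to a unitary map from $L^2(\mathbb R^d)$ onto $\mathcal F^2_{\pi/2}$. Every $f\in M^\infty$ is a weak integral of the $\phi_w$ with bounded density. It follows that (1.1) has the same singular numbers as the Hankel form of the Bargmann transform of $f$. After a dilation of $\mathbb C^d$, the previous results apply.

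**Corollary 6.3.** *Let $d\ge1$ and $0<p\le\infty$. Then (1.2) holds for every $f\in M^p$. Moreover,*
$$A_\tau^\gamma(M^p)=M^\tau,\qquad\gamma>0,\quad\frac1\tau=\gamma+\frac1p,$$
*both for the dictionary of all the $\phi_w$ and for the Gaussian Gabor frame over any lattice $a_0\mathbb Z^d\times b_0\mathbb Z^d$ with $a_0,b_0>0$ and $a_0b_0<1$.*

*Proof.* These frames have a dual window in the Schwartz class [11], so their lattices are $\tau$-atomic for every $\tau>0$ [7]. Apply Theorem 5.3 and Corollary 6.2. $\square$

Thus free time-frequency parameters give the same spaces $A^\gamma_\tau$ as a fixed lattice. For exponential rates with free parameters, the criterion is the one in Corollary 6.1.

**6.3. Cauchy wavelets and Besov spaces.** Let $\nu>0$, and define $\psi$ on $\mathbb R$ by $\hat\psi(\xi)=\xi^\nu e^{-\xi}$ for $\xi>0$ and $\hat\psi(\xi)=0$ otherwise. This is a multiple of $(x+i)^{-\nu-1}$. Let $\dot B^{s,+}_{p,p}$ be the subspace of the homogeneous Besov space $\dot B^s_{p,p}(\mathbb R)$ formed by the distributions with spectrum in $[0,\infty)$.

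Let $X$ be the upper half-plane, and put $\lambda=\nu+1+s-1/p$. Here $p$ is admissible exactly when $1/p<\lambda-1$. In that case, the description of Besov spaces by Poisson integrals [16] shows that
$$u\longmapsto\int_0^\infty\xi^{2\lambda-\nu-1}\,\hat u(\xi)\,e^{iz\xi}\,d\xi$$
is an isomorphism from $\dot B^{s,+}_{p,p}$ onto $\mathcal F^p_\lambda$. It sends $\psi((x-b)/a)$ to a multiple of $k^\lambda_{b+ia}$, and it depends on $s$ and $p$ only through $s-1/p$.

The functions $\xi^{(\lambda-1)/2}e^{-i\bar w\xi}$ in $L^2(0,\infty)$ have inner products proportional to $K^{\lambda/2}$. Arguing as in Section 6.2, we see that the Hankel form corresponds, up to a constant factor, to the operator on $L^2(0,\infty)$ with kernel

$$(\xi\eta)^{(\lambda-1)/2}\,(\xi+\eta)^{-\nu}\,\hat u(\xi+\eta).\tag{6.1}$$

**Corollary 6.4.** *Let $s\in\mathbb R$, $0<p\le\infty$ and $\nu>0$. Assume that $\lambda=\nu+1+s-1/p$ satisfies $\lambda\ge5$ and $\lambda>1+1/p$. Then (5.3) holds for approximation in $\dot B^{s,+}_{p,p}$ by arbitrary translates and positive dilates of $\psi$, with the singular numbers of (6.1). If moreover $\gamma>0$ and $1/\tau=\gamma+1/p<\lambda-1$, then*
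$$A_\tau^\gamma(\dot B^{s,+}_{p,p})=\dot B^{s+\gamma,+}_{\tau,\tau},$$
*both for this dictionary and for the redundant systems $\{\psi(a^jx-bk)\}_{j,k\in\mathbb Z}$ with $a-1>0$ and $b>0$ small enough.*

*Proof.* For such $a$ and $b$, the set $\{a^{-j}(bk+i)\}$ is $\tau$-atomic [5, 16]. Apply Theorem 5.3 and Corollary 6.2. $\square$

The last identity has the same form as the one obtained for biorthogonal wavelets in [8, (6.11)]. It is also close to the known descriptions of Besov spaces by rational approximation [15]. The new part of Corollary 6.4 is the estimate for each individual function and each $N$.

## REFERENCES

[1] V. M. ADAMYAN, D. Z. AROV, and M. G. KREIN, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem*, Math. USSR-Sb. **15** (1971), 31–73.

[2] A. BERNARDI and K. RANESTAD, *On the cactus rank of cubic forms*, J. Symbolic Comput. **50** (2013), 291–297.

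[3] A. BOREL, *Compact Clifford–Klein forms of symmetric spaces*, Topology **2** (1963), 111–122.

[4] L. BORUP, R. GRIBONVAL, and M. NIELSEN, *Bi-framelet systems with few vanishing moments characterize Besov spaces*, Appl. Comput. Harmon. Anal. **17** (2004), 3–28.

[5] R. R. COIFMAN and R. ROCHBERG, *Representation theorems for holomorphic and harmonic functions in $L^p$*, Astérisque **77** (1980), 11–66.

[6] J. FARAUT and A. KORÁNYI, *Function spaces and reproducing kernels on bounded symmetric domains*, J. Funct. Anal. **88** (1990), 64–89.

[7] Y. V. GALPERIN and S. SAMARAH, *Time-frequency analysis on modulation spaces $M^{p,q}_m$, $0<p,q\le\infty$*, Appl. Comput. Harmon. Anal. **16** (2004), 1–18.

[8] G. GARRIGÓS and E. HERNÁNDEZ, *Sharp Jackson and Bernstein inequalities for N-term approximation in sequence spaces with applications*, Indiana Univ. Math. J. **53** (2004), 1739–1762.

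[9] R. GRIBONVAL and M. NIELSEN, *The restricted isometry property meets nonlinear approximation with redundant frames*, arXiv:1102.5324.

[10] P. GRIFFITHS and J. HARRIS, *Principles of Algebraic Geometry*, Wiley, New York, 1978.

[11] K. GRÖCHENIG, *Foundations of Time-Frequency Analysis*, Birkhäuser, Boston, 2001.

[12] K. GRÖCHENIG and S. SAMARAH, *Nonlinear approximation with local Fourier bases*, Constr. Approx. **16** (2000), 317–331.

[13] S. JANSON, J. PEETRE, and R. ROCHBERG, *Hankel forms and the Fock space*, Rev. Mat. Iberoamericana **3** (1987), 61–138.

[14] E. S. OTTOSEN and M. NIELSEN, *A characterization of sparse nonstationary Gabor expansions*, arXiv:1606.08647.

[15] V. V. PELLER, *Hankel Operators and Their Applications*, Springer, New York, 2003.

[16] F. RICCI and M. TAIBLESON, *Boundary values of harmonic functions in mixed norm spaces and their atomic structure*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **10** (1983), 1–54.

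[17] H. SKODA, *Application des techniques $L^2$ à la théorie des idéaux d'une algèbre de fonctions holomorphes avec poids*, Ann. Sci. École Norm. Sup. (4) **5** (1972), 545–579.

[18] S. TREIL and A. VOLBERG, *A fixed point approach to Nehari's problem and its applications*, Oper. Theory Adv. Appl. **71** (1994), 165–186.

[19] W. VOGEL and J. SPERLING, *Unified quantification of nonclassicality and entanglement*, Phys. Rev. A **89** (2014), 052302.

[20] R. WALLSTÉN, *The $S^p$-criterion for Hankel forms on the Fock space, $0<p<1$*, Math. Scand. **64** (1989), 123–132.

KEY WORDS AND PHRASES: Non-linear approximation, redundant dictionaries, Gabor frames, Cauchy wavelets, Hankel forms, Adamyan–Arov–Krein theorem.

2020 MATHEMATICS SUBJECT CLASSIFICATION: 41A17, 41A46, 42C15, 47B35, 32A36.
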